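# Steepest descent for Gâteaux differentiable uniformly convex objectives and Opial's property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steepest descent method in a separable, uniformly convex and uniformly smooth Banach space. The objective is uniformly convex and only Gâteaux differentiable, with derivative bounded on bounded sets. We prove that step-sizes which never increase the objective can be chosen to give convergence to the minimizer, for every such objective and starting point, if and only if the space has Opial's property. In that case one explicit rule works. Otherwise there are an objective and a starting point for which every such choice of step-sizes fails. Thus a convergent line search exists in $\ell_q$, $1<q<\infty$, but not in $L_q(0,1)$, $q\ne2$. The six classical rules, with fixed parameters, fail already in $\ell_2$.

**AMS subject classifications:** 90C25, 46N10, 46B20

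**Key words:** uniformly convex functional, steepest descent, line search, Gâteaux derivative, Opial's property

## 1. Introduction

Many problems of the calculus of variations and of optimal control amount to minimizing a convex functional on a Banach space. Steepest descent with a line search is the simplest method for this task, and its convergence proofs rest on some continuity of the derivative. Gallego, Quintero and Riano [9] dispensed with the Lipschitz condition. For uniformly convex objectives they obtain strong convergence under six step-size rules, assuming that the Fréchet derivative is uniformly continuous on bounded sets (on the whole space for the Armijo rule). For earlier theory in normed spaces, see [5, 12].

The algorithm itself needs much less, since the search direction and all six rules only involve the Gâteaux derivative. We ask whether, for Gâteaux differentiable objectives, there is *any* line search that makes the method converge. The question is specific to infinite dimension, because a differentiable convex function on $\mathbb R^n$ is of class $C^1$.

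The answer depends on the norm. For the spaces and objectives described in the abstract, it is positive exactly when the space has Opial's property [11], a condition known from fixed point theory. The negative half covers all step-sizes that do not increase the objective, even those chosen with complete knowledge of it.

The closest earlier results that we know concern nondifferentiable functions on $\mathbb R^n$. Wolfe [15] showed that exact line searches can lead to a nonoptimal kink. Asl and Overton [1] analyzed the same effect for inexact searches, together with its dependence on the Armijo constant. For the maximum norm, there are piecewise linear examples on which no step-sizes succeed, see [10] and also [13]. In the smooth planar example of Bolte and Pauwels [2], exact line searches give divergent iterates, but the values still tend to the minimum. In our examples the norm is uniformly smooth, the objective is differentiable at every point, and the iterates converge to a point where the derivative is not zero.

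Section 2 fixes the notation and recalls the step-size rules, and Section 3 states the assumptions. Section 4 contains the convergent rule and Section 5 the counterexamples. Three auxiliary lemmas are proved in the appendix.

## 2. Line searches in Banach space

Throughout, $E$ is a real, uniformly convex and uniformly smooth Banach space with dual $E'$. The duality map $J:E\to E'$ is the derivative of $\frac12\|\cdot\|^2$, and we write $J_*=J^{-1}$. Both maps are homogeneous, and on bounded sets they are uniformly continuous and uniformly monotone. In particular,
$$\omega(t)=\inf\{\langle\phi-\psi,J_*\phi-J_*\psi\rangle:\ \|\phi\|,\|\psi\|\le2,\ \|\phi-\psi\|\ge t\},\qquad 0<t\le1,$$
is nondecreasing and satisfies $0<\omega(t)\le t^2$. In a Hilbert space, $\omega(t)=t^2$. The Riesz map of [9] is $R\phi=J_*\phi/\|\phi\|$.

**Algorithm 1.** *Given $u_0\in E$, and as long as $f'(u_k)\ne0$, put $s_k=-Rf'(u_k)$, choose $\alpha_k>0$, and let $u_{k+1}=u_k+\alpha_ks_k$.*

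**Definition 1.** *A sequence generated by Algorithm 1 is a descent sequence if $f(u_{k+1})\le f(u_k)$ for all $k$.*

A sequence that stops at the minimizer is counted as convergent. The six rules of [9] all generate descent sequences, and they fall into two groups.

1. The *minimization* and *approximate minimization* rules coincide for strictly convex $f$. They require $\langle f'(u_{k+1}),s_k\rangle=0$.
2. The *Goldstein*, *Wolfe*, *strong Wolfe* and *Armijo* rules all imply, for a fixed $\sigma\in(0,1)$,
$$f(u_k)-f(u_{k+1})\ge\sigma\alpha_k\|f'(u_k)\|.\tag{1}$$

## 3. General assumptions

**Assumption 1.** *The functional $f:E\to\mathbb R$ is convex, and:*

1. *it is Gâteaux differentiable, and $f'$ is bounded on bounded sets;*
2. *it is uniformly convex, that is, for every $t>0$,*
$$\inf\Big\{\tfrac12f(u)+\tfrac12f(v)-f\big(\tfrac{u+v}2\big):\ \|u-v\|\ge t\Big\}>0.$$

The $p$-elliptic functionals of [9] are those whose modulus of convexity has power type. Under Assumption 1 the level sets are bounded, there is a unique minimizer $u^*$, and every minimizing sequence converges strongly to it [16]. Moreover, $u_k\to u$ implies $f'(u_k)\rightharpoonup f'(u)$, because every weak cluster point of the derivatives is a subgradient at $u$.

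**Definition 2** (see [11])**.** *$E$ has Opial's property if $\liminf\|y_n\|<\liminf\|y_n+z\|$ whenever $y_n\rightharpoonup0$ and $z\ne0$.*

The following characterization is essentially known [14]. A proof is in the appendix.

**Lemma 1.** *Opial's property is equivalent to each of these statements: $J$ maps weakly null sequences to weakly null sequences; $J_*$ does so.*

## 4. A convergent steepest descent algorithm

Write $g_k=f'(u_k)$ and $L_k=\max_{j\le k}\|g_j\|$. As in bundle methods (compare [15]), we measure stationarity by
$$m_k=\min\Big\{\Big\|\sum_{j\le k}t_jg_j\Big\|+\sum_{j\le k}t_j\|u_j-u_k\|:\ t_j\ge0,\ \sum_{j\le k}t_j=1\Big\}\le\|g_k\|.$$

*Long-step rule*: with $\sigma_k=L_k\,\omega\big(m_k/(2L_k)\big)$, choose $\alpha_k$ such that
$$\frac{\sigma_k}4\le\frac{f(u_k)-f(u_k+\alpha_ks_k)}{\alpha_k}\le\frac{\sigma_k}2.\tag{2}$$

**Theorem 1.** *Let $E$ have Opial's property and let $f$ satisfy Assumption 1. Then, for every $u_0$, Algorithm 1 with the long-step rule is well defined and converges strongly to $u^*$.*

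*Proof.* Let $D$ bound both $\|u-u^*\|$ and $\|f'(u)\|$ on $\{f\le f(u_0)\}$. For $j\le k$ we have $f(u_k)-f(u^*)\le\langle g_j,u_j-u^*\rangle$. Averaging with the weights $t_j$ gives
$$f(u_k)-f(u^*)\le Dm_k.\tag{3}$$
Hence $0<\sigma_k\le\|g_k\|$. The quotient in (2) is continuous in $\alpha_k$, tends to $\|g_k\|$ at $0$, and is negative for large $\alpha_k$. So (2) can be satisfied.

Suppose that $\lim f(u_k)>f(u^*)$. By (3), $\inf\sigma_k>0$, and (2) gives $\sum\alpha_k<\infty$. Thus $u_k\to\bar u\ne u^*$ and $g_k\rightharpoonup g=f'(\bar u)\ne0$.

Put $L=\lim L_k$ and $\bar\sigma=L\,\omega(\|g\|/L)>0$. Mazur's lemma gives $\limsup m_k\le\|g\|$, so $\sigma_k\le\bar\sigma$ for large $k$. By Lemma 1,
$$\langle g,J_*g_k\rangle=\langle g,J_*g_k-J_*(g_k-g)\rangle+o(1)\ge L\bar\sigma+o(1).$$
Therefore $-\langle g,s_k\rangle\ge\frac34\bar\sigma$ for large $k$. Convexity and (2) now yield
$$\frac34\bar\sigma\sum_{j\ge k}\alpha_j\le\langle g,u_k-\bar u\rangle\le f(u_k)-f(\bar u)\le\frac12\bar\sigma\sum_{j\ge k}\alpha_j,$$
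which is impossible. The sequence is thus minimizing, and it converges to $u^*$. □

## 5. Nonconvergent steepest descent algorithms

**Theorem 2.** *Let $E$ be separable and fail Opial's property. There are a functional $f$ satisfying Assumption 1 and a compact set $K$, with $u^*\notin K$, such that every descent sequence with $u_0=0$ stays in $K$ and has finite length.*

**Theorem 3.** *Let $E$ be separable and infinite-dimensional, and let $\sigma\in(0,1)$. Then the same conclusion holds for the descent sequences that satisfy (1).*

One construction proves both theorems, and we call their settings Case I and Case II. We add steep penalties for affine constraints $x_n\le0$ and $w_n\le0$ to a gently sloping functional $f_0$. In Case I, the direction that reduces a single penalty goes uphill for $f_0$. It can go downhill only while one constraint is being exchanged for the next one, $x_n$, and then $w_n$ keeps the step short.

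We borrow three devices: Ramsey extraction [4], the regularized maximum [7], and a slow rotation of the gradient in the spirit of the spiralling orbits of [6].

### 5.1. The data

Fix a weakly null sequence of unit vectors $h_i\in E'$, a unit vector $\ell\in E'$, and $c\in(0,\frac14]$. In Case I, Lemma 1 lets us choose them so that
$$\langle\ell,Rh_i\rangle\le-3c\quad\text{for all }i.\tag{4}$$
Next take a small $r\in(0,1)$, and then a small $\theta\le\min(r,10^{-2})$, as specified in Lemma 3. In Case II we also require $\theta\le\sigma$. Put $\kappa=r\theta/100$.

With $(\ell_j)$ dense in the unit sphere of $E'$, let
$$f_0(u)=\kappa\langle\ell,u\rangle+c\kappa\sum_{j\ge1}2^{-j}\sqrt{1+\langle\ell_j,u\rangle^2}.$$
This functional is strictly convex and $2\kappa$-Lipschitz. Its derivative is Lipschitz and takes values in a compact convex set $\Gamma$ with $\kappa\ell\in\Gamma$ and $\|\gamma-\kappa\ell\|\le c\kappa$ for $\gamma\in\Gamma$.

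Let $\delta_n=10^{-3}2^{-n}$ and $A_n=1+100\delta_n$ for $n\ge1$. Choose positive numbers
$$1=d_0\gg\tau_0\gg d_1\gg\tau_1\gg\beta_1\gg\rho_1\gg d_2\gg\tau_2\gg\beta_2\gg\rho_2\gg\cdots.\tag{5}$$
Each is at most half its predecessor, and is sufficiently small in terms of $c,r,\theta$, its index and the earlier numbers. Only finitely many requirements will be placed on each, and none of them depends on the functionals selected next. Put $\varepsilon_n=d_{n+2}$.

**Lemma 2.** *There is a subsequence $\xi_0,\zeta_0,\xi_1,\zeta_1,\dots$ of $(h_i)$ with the following property. Let $\eta\in\{\xi_n,\zeta_n\}$. Let $\phi$ be an element of $\Gamma\cup\{0\}$ plus a combination, with coefficients in $[-2,2]$, of at most three terms other than $\eta$. Then $|\langle\eta,J_*\phi\rangle|\le\varepsilon_n$.*

The proof is in the appendix. Define the affine functions
$$x_n(u)=\tau_n+\langle\xi_n,u\rangle,\qquad w_n(u)=\langle\zeta_n,u\rangle-\theta\,(x_n(u)+d_n).$$
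The matrix obtained by testing $x'_{n-1},w'_{n-1},\xi_n$ against $J_*\xi_{n-1},J_*\zeta_{n-1},J_*\xi_n$ is entrywise within $0.02$ of the identity. Hence
$$\max_i|t_i|\le1.1\,\|t_1x'_{n-1}+t_2w'_{n-1}+t_3\xi_n\|,\tag{6}$$
and there is $z_n\in E$ with $\|z_n\|\le3.3$ on which all three functionals are at least $1$.

For $a\in\{x_{n-1},w_{n-1}\}$, consider the compact convex set
$$\Sigma(a)=\{\gamma+\lambda a'+\mu\xi_n:\ \gamma\in\Gamma,\ \lambda,\mu\in[0,2],\ \lambda+\mu\ge0.8\}.$$
By (6), its elements have norms in $[\frac13,5]$.

**Lemma 3.** *For $r$, and then $\theta$, small enough, every $\phi\in\Sigma(a)$ and $s=-R\phi$ satisfy:*

1. *$|\langle\eta,s\rangle|\le3\varepsilon_m$ if $\eta\in\{\xi_m,\zeta_m\}$ has coefficient zero in $\phi$;*
2. *$\langle a',s\rangle\le6\varepsilon_{n-1}$ and $\langle\xi_n,s\rangle\le3\varepsilon_n$;*
3. *$|\langle\xi_{n-1},s\rangle|\le cr/1000$ if $a=w_{n-1}$;*
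4. *in Case I, if $\langle\xi_n,s\rangle>-r$, then $\langle\gamma,s\rangle\ge c\kappa$ for all $\gamma\in\Gamma$.*

*Proof.* Item 1 follows from Lemma 2. Monotonicity gives $\langle a',J_*\phi\rangle\ge\langle a',J_*(\phi-\lambda a')\rangle\ge-2\varepsilon_{n-1}$. The same argument applies to $\xi_n$, which proves item 2.

In item 3 the coefficient of $\xi_{n-1}$ has modulus at most $2\theta$. So Lemma 2 and the uniform continuity of $J_*$ suffice when $\theta$ is small in terms of $cr$.

The hypothesis of item 4 gives
$$\langle\mu\xi_n,J_*\phi-J_*(\phi-\mu\xi_n)\rangle\le2(5r+\varepsilon_n)\le12r.$$
Thus $\mu\to0$ uniformly as $r\to0$. Also $\|\phi-\lambda h\|\le2\kappa+2\theta+\mu$, where $h$ is $\xi_{n-1}$ or $\zeta_{n-1}$. For $r$ small in terms of $E$ and $c$, we get $\|R\phi-Rh\|\le c$. By (4), $\langle\ell,s\rangle\ge2c$, and the claim follows. □

### 5.2. The functional

For $n\ge1$ define the convex functionals
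$$\begin{aligned}F_n(u)=\min_{v,\Lambda}\{f_0(v)+A_n\Lambda:\ &\|u-v\|\le\Lambda,\quad x_{n-1}(v)\le-\delta_n\Lambda,\\ &w_{n-1}(v)\le-\delta_n\Lambda,\quad x_n(v)\le\delta_n\Lambda\}.\end{aligned}\tag{7}$$
Put $\Delta_n=F_n-f_0$ and $M_n=\max(x_{n-1},w_{n-1},x_n,0)$.

**Lemma 4.** *The minimum in (7) is attained. If $(v,\Lambda)$ is optimal, then:*

1. *$\Delta_n(u)$ and $\Lambda$ lie in $[M_n(u)/2,\,4M_n(u)]$.*
2. *If $M_n(u)>0$, then $F_n$ is Gâteaux differentiable at $u$, and*
$$F_n'(u)=f_0'(v)+\lambda_1x'_{n-1}+\lambda_2w'_{n-1}+\mu\xi_n,\qquad v=u-\Lambda RF_n'(u).$$
*The three multipliers lie in $[0,2]$, their sum is at least $0.8$, and each vanishes if its constraint is strict. In particular, $\lambda_1=0$ if $x_{n-1}(u)\le-10M_n(u)$, and $\lambda_2=0$ if $w_{n-1}(u)\le-10M_n(u)$.*
3. *If $w_n(v)\le\delta_n\Lambda$ and $x_{n+1}(v)\le\delta_n\Lambda$, then $F_{n+1}(u)\le F_n(u)-\delta_n\Lambda$.*

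*Moreover, $F_n$ is $2$-Lipschitz and $\exp F_n$ is strictly convex.*

*Proof.* With $t=1.01M_n(u)$, the pair $(u-tz_n,3.3t)$ is feasible, so $\Delta_n(u)\le3.6M_n(u)$. Every feasible pair has value at least $f_0(u)+0.98\Lambda$ and satisfies $M_n(u)\le1.1\Lambda$. This gives attainment, by reflexivity, and item 1.

Let $M_n(u)>0$ and $\phi\in\partial F_n(u)$. Then $(u,v,\Lambda)$ minimizes $f_0(v)+A_n\Lambda-\langle\phi,u\rangle$ over all triples satisfying the constraints. Slater's condition holds, so there are multipliers $\nu,\lambda_1,\lambda_2,\mu\ge0$ with
$$\phi=f_0'(v)+\lambda_1x'_{n-1}+\lambda_2w'_{n-1}+\mu\xi_n\in\nu\,\partial\|\cdot\|(u-v),\qquad \nu=A_n+\delta_n(\lambda_1+\lambda_2-\mu).$$
By (6), $\lambda_1,\lambda_2,\mu\le1.2$, and hence $0.99\le\nu\le1.1$. Thus $\|u-v\|=\Lambda>0$ and $\phi=\nu J(u-v)/\Lambda$. Since $\|\phi\|\ge0.99$, we also get $\lambda_1+\lambda_2+\mu\ge0.8$.

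For a second subgradient, with multiplier $\tilde\nu$, (6) gives $|\nu-\tilde\nu|\le3.3\delta_n|\nu-\tilde\nu|$. So the subgradient is unique. The last claim of item 2 follows from $\|u-v\|\le4M_n(u)$. The Lipschitz bound holds because $\nu\le1.1$ and $F_n=f_0$ where $M_n=0$.

For item 3, the pair $(v-3\delta_n\Lambda z_{n+1},\,(1+10\delta_n)\Lambda)$ is feasible for $F_{n+1}(u)$. Its value is at most $f_0(v)+(A_{n+1}+11\delta_n)\Lambda$, and $A_n-A_{n+1}=50\delta_n$.

Finally, suppose that $F_n$ is constant on $[u,\tilde u]$. The average of optimal pairs for the endpoints is then optimal for the midpoint. Strict convexity of $f_0$ forces $v=\tilde v$, and so $\Lambda=\tilde\Lambda$. Every optimal pair satisfies $\|u-v\|=\Lambda$, so strict convexity of the norm gives $u=\tilde u$. Hence $\exp F_n$ is strictly convex. □

The next lemma, also proved in the appendix, joins the pieces.

**Lemma 5.** *Let $\Delta_n$, $n\ge1$, be equi-Lipschitz functions, each Gâteaux differentiable where it is positive. Suppose that, on each segment, $\Delta_n$ and its Lipschitz constant tend to $0$. Let $o_n$ be independent and uniformly distributed on $[\rho_n,2\rho_n]$, where $\rho_n\downarrow0$, and let $\Delta_0=o_0=0$. Then, for each $u$, almost surely*
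$$G_o(u)=\max_{n\ge0}\,(\Delta_n(u)-o_n)$$
*is attained at a single index $n$, and $G_o$ has Gâteaux derivative $\Delta_n'(u)$ at $u$.*

Our functions $\Delta_n$ satisfy these hypotheses. Indeed, $\xi_n$ and $\zeta_n$ are weakly null, so $M_n\to0$ uniformly on segments. It remains to use items 1 and 2 of Lemma 4 and the Lipschitz continuity of $f_0'$. Define
$$\Delta=\log\mathbb E\exp G_o\ge0,\qquad F=f_0+\Delta.$$
With $F_0=f_0$, we have $\exp F=\mathbb E\max_n\exp(F_n-o_n)$, which is strictly convex. The functional $F$ is Lipschitz. By dominated convergence it is Gâteaux differentiable, and $F'(u)$ is an average of the $F_n'(u)$ over the indices that maximize with positive probability. Also,
$$\sup_{n\ge1}(\Delta_n-2\rho_n)_+\le\Delta\le\sup_{n\ge1}(\Delta_n-\rho_n)_+.\tag{8}$$
Lemma 2 with $\phi=\kappa\ell$ shows that
$$\langle F'(u),R\ell\rangle\ge\tfrac34\kappa-7\varepsilon_0/\kappa>0\quad\text{for all }u.\tag{9}$$

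### 5.3. The iterates

**Proposition 1.** *Consider a finite or infinite sequence $u_0=0$, $u_{k+1}=u_k-\alpha_kRF'(u_k)$, with $\alpha_k>0$, along which $F$ does not increase. In Case II, assume also (1) for $F$. Then the steps split into consecutive stages $n=1,2,\dots$ such that:*

1. *the derivatives used in stage $n$ lie in $\Sigma(x_{n-1})\cup\Sigma(w_{n-1})$;*
2. *the total length of stage $n$ is at most $2d_{n-1}/(c\kappa)$.*

*Proof.* Stage $n$ ends when it first reaches an iterate with $x_n\le\rho_n/8$. It may never end. We argue by induction on $n$, proving in addition that at the end of stage $n$
$$\Delta\le d_n,\qquad x_{n-1}\le-\rho_n,\qquad w_{n-1}\le-\rho_n.\tag{10}$$

Let $\bar u$ be the first iterate of stage $n$. Then $\Delta(\bar u)\le d_{n-1}$; for $n=1$ this follows from $\Delta(0)\le4\tau_0$. Put $b=x_n$ and
$$(a,\bar a)=\begin{cases}(x_{n-1},w_{n-1})&\text{if }x_{n-1}(\bar u)\ge-d_{n-1}/2,\\ (w_{n-1},x_{n-1})&\text{otherwise,}\end{cases}$$
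$$M=\max(a(\bar u),0)+2\tau_n,\qquad S=\frac{\Delta(\bar u)+d_n}{c\kappa}.$$
By (8) and Lemma 4, $M\le4$.

We use a second induction on the steps. Let $u$ be an iterate reached from $\bar u$ by steps of stage $n$ with derivatives in $\Sigma(a)$ and total length at most $S$. We show that the next step, if the stage continues, preserves both properties.

The whole path up to $u$ has length at most $T=4/(c\kappa)$. Call a change of $x_m$, $w_m$ or $\langle\zeta_m,\cdot\rangle$ *negligible* if its size is at most $20T\varepsilon_m$. By (5), this is much smaller than $\rho_{m+1}$.

*Step 1: the position of $u$.* The functional $\xi_m$ occurs only in stages $m$ and $m+1$, and $\zeta_m$ only in stage $m+1$. Items 1 and 2 of Lemma 3, with (10) for the earlier stages, therefore give the following.

- $x_m(u)<0$ and $w_m(u)<0$ for $m\le n-2$.
- $\langle\zeta_m,u\rangle$ is negligible for $m\ge n$, and $x_m(u)-\tau_m$ is negligible for $m>n$.
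- $\langle\zeta_{n-1},\bar u\rangle$ and $b(\bar u)-\tau_n$ are negligible.
- Within the stage, $a$ and $b$ rise at most negligibly. So $a(u)\le M$ and $b(u)\le2\tau_n$.

In particular $\bar a(\bar u)<0$, and (8) gives $\Delta(\bar u)\le4M$. We claim that
$$\bar a(u)\le-10M.\tag{11}$$

If $a=x_{n-1}$, then $M\le2\tau_{n-1}$, so $M$ and $S$ are much smaller than $\theta d_{n-1}$. Since $w_{n-1}(\bar u)\le-\theta d_{n-1}/3$, (11) follows.

If $a=w_{n-1}$, put $X=-x_{n-1}(\bar u)>d_{n-1}/2$. Up to a negligible term, $a(\bar u)=\theta(X-d_{n-1})$. Hence $M\le\theta X$ and $S\le5\theta X/(c\kappa)=500X/(cr)$. Item 3 of Lemma 3 gives $x_{n-1}(u)\le-X/2\le-10M$.

In both cases $M_n(u)\le M$. Also $M_m(u)\le\rho_m/4$ for $1\le m<n$, so these indices almost surely do not maximize in $G_o(u)$.

*Step 2: the derivative at $u$.* Suppose that $b(u)>\rho_n/8$. By (11) and Lemma 4, $F_n'(u)\in\Sigma(a)$.

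We have $M_{n+1}(u)=b(u)$ and $w_n(u)\le-\theta d_n/2\le-10b(u)$. Hence $F_{n+1}'(u)\in\Sigma(x_n)$. Its optimal pair $(\tilde v,\tilde\Lambda)$ has $\tilde\Lambda\ge\rho_n/16$, so item 2 of Lemma 3 gives
$$x_{n+1}(\tilde v)\le2\tau_{n+1}+3\varepsilon_{n+1}\tilde\Lambda<\delta_{n+1}\tilde\Lambda.$$
The multiplier of $\xi_{n+1}$ thus vanishes, and $F'_{n+1}(u)\in\Sigma(a)$ as well.

For $m\ge n+2$ we have $\Delta_m(u)\le8\tau_{n+1}<\Delta_{n+1}(u)-2\rho_{n+1}$. Only the indices $n$ and $n+1$ can therefore maximize, and
$$F'(u)\in\Sigma(a),\qquad\Delta(u)\le4M_n(u).\tag{12}$$

Now suppose that $b(u)\ge\beta_n$, and let $(v,\Lambda)$ and $\mu$ belong to $F_n(u)$. Then $\beta_n/2\le\Lambda\le16$. If $\mu>0$, then $b(v)=\delta_n\Lambda$. If $\mu=0$, then $b(v)-b(u)$ is negligible. In either case $b(v)\ge0$.

By item 1 of Lemma 3 it follows that $w_n(v)\le0$ and $x_{n+1}(v)\le2\tau_{n+1}\le\delta_n\Lambda$. Item 3 of Lemma 4 gives $F_n(u)-F_{n+1}(u)>2\rho_n$. We conclude that
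$$b(u)\ge\beta_n\ \Longrightarrow\ F'(u)=F_n'(u),\tag{13}$$
and then the search ray passes through $v$.

*Step 3: $a$ becomes negative before $b$ does.* We claim that
$$b(u)<\beta_n\ \Longrightarrow\ a(u)\le-\rho_n.\tag{14}$$
Let $H(t)=\frac14\delta_nt(\log(t/\beta_n)-1)$ for $t\ge\beta_n$, and $H(t)=-\frac14\delta_n\beta_n$ for $t\le\beta_n$. This function is convex and nondecreasing, and $tH'(t)=H(t)+\frac14\delta_nt$ for $t\ge\beta_n$. By (5), $H(\tau_n/2)\ge4$, so $a\le H(b)$ at $\bar u$.

Take an iterate $y$ of the stage, earlier than $u$, with $B=b(y)\ge\beta_n$ and $a(y)\le H(B)$. Its optimal point satisfies $a(v)\le-\delta_nB/2$ and $b(v)\ge0$. By (13), the next iterate is $y^+=y+t(v-y)$ for some $t>0$. If $t\le1$, then
$$a(y^+)\le(1-t)H(B)-\tfrac12t\delta_nB\le H(B)-tBH'(B)\le H((1-t)B)\le H(b(y^+)).$$
If $t>1$, then $a(y^+)$ exceeds $a(v)$ at most negligibly, so $a(y^+)\le\min H$.

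Thus $a\le-\frac14\delta_n\beta_n$ at the first iterate with $b<\beta_n$. Afterwards $a$ rises at most negligibly, which proves (14).

*Step 4: the length.* Suppose that $b(u)>\rho_n/8$, and let $u^+=u+\alpha s$ be the next iterate. At least one of the following holds:
$$\text{(i) }\Delta(u)\le\theta d_n;\qquad\text{(ii) }b(u)\ge\beta_n\text{ and }|\langle\xi_n,s\rangle|\le3\varepsilon_n.$$
Indeed, if $b(u)<\beta_n$, then (12) and (14) give $\Delta(u)\le4\beta_n$. If $b(u)\ge\beta_n$ and $\mu>0$, then $\delta_n\Lambda=b(v)\le2\tau_n+3\varepsilon_n\Lambda$, so $\Delta(u)\le8\Lambda\le32\tau_n/\delta_n$. Both bounds imply (i). In the remaining case (13) and Lemma 3 give (ii).

Call the step *flat* if $\langle\xi_n,s\rangle>-r$, and *steep* otherwise. A flat step satisfies
$$\Delta(u^+)\le\Delta(u)-c\kappa\alpha.\tag{15}$$
In Case I this holds because $F$ does not increase, while $f_0$ increases by at least $c\kappa\alpha$ by convexity and item 4 of Lemma 3. In Case II, $F$ decreases by at least $\sigma\alpha/3\ge3\kappa\alpha$, while $f_0$ decreases by at most $2\kappa\alpha$.

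A steep step satisfies (i), and $\Delta(u^+)\le\Delta(u)+2\kappa\alpha$. It also gives $w_n(u^+)\ge\frac12\theta r\alpha-2\theta d_n$. By (8) and Lemma 4,
$$\tfrac14\theta r\alpha-\theta d_n-2\rho_{n+1}\le\Delta(u^+)\le\theta d_n+\tfrac1{50}\theta r\alpha.$$
Hence $\alpha\le10d_n/r$ and $\Delta(u^+)\le d_n$.

The steep steps of the stage before $u$ have total length at most $2\tau_n/r$, because $b(u)>0$. Including the present step, the steep length is at most $11d_n/r$. Summing the changes of $\Delta\ge0$ and using (15), we bound the length of the stage up to $u^+$ by
$$\frac{\Delta(\bar u)}{c\kappa}+\Big(1+\frac2c\Big)\frac{11d_n}r\le S.$$
Together with (12), this closes the second induction.

A step satisfying (ii) changes $b$ negligibly and cannot end the stage. So a last step satisfies (i), and ends with $\Delta\le d_n$. The other inequalities in (10) follow from (11) and (14). Finally, $S\le2d_{n-1}/(c\kappa)$. □

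*Proof of Theorems 2 and 3.* Let $K_n$ be the closed convex hull of $0$ and $-R(\Sigma(x_{n-1})\cup\Sigma(w_{n-1}))$. The set
$$K=\sum_{n\ge1}\frac{2d_{n-1}}{c\kappa}K_n$$
is compact and convex, and contains every sequence of Proposition 1. It remains to make $\exp F$ uniformly convex without changing it on $K$.

The space $E$ has an equivalent uniformly smooth norm whose modulus of convexity has power type [8, Chapter IV]. A suitable power $\psi$ of this norm satisfies Assumption 1 [3]. With $C=\max_K\psi$, put
$$\psi_j=\operatorname{dist}(\cdot,K)^2+2^{-j}(\psi-C),\qquad\Omega=\sum_{j\ge1}2^{-j}(\psi_j)_+^2,\qquad f=\exp F+\Omega.$$
The squared distance is convex, and at each point it is touched from above by some $\|\cdot-y\|^2$. Hence it is differentiable. The series and its derivative converge uniformly on bounded sets, so $f$ satisfies item 1 of Assumption 1. The convex functional $\Omega\ge0$ vanishes on $K$, and $\Omega(y_i)\to0$ implies $\operatorname{dist}(y_i,K)\to0$.

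Suppose that item 2 fails. Then there are $y_i,\tilde y_i$ with $\|y_i-\tilde y_i\|\ge t>0$ for which the midpoint gap of $f$ tends to $0$. The same holds for each convex summand of $f$. Let $p_i$ be the midpoints.

If $\operatorname{dist}(p_i,K)^2\ge\epsilon$ along a subsequence, fix $j$ with $2^{-j}C\le\epsilon/2$. Then $\psi_j(p_i)\ge\epsilon/2$, so the gap of $(\psi_j)_+^2$ is at least $\epsilon2^{-j}$ times that of $\psi$, a contradiction. Hence $\operatorname{dist}(p_i,K)\to0$ and $\Omega(p_i)\to0$, which forces $\Omega(y_i)+\Omega(\tilde y_i)\to0$. Along a subsequence, $y_i$ and $\tilde y_i$ then converge to distinct points of $K$ at which the gap of $\exp F$ is zero. This contradicts strict convexity, so $f$ satisfies Assumption 1.

On $K$ we have $f'=e^FF'$, which is nonzero by (9). Therefore $u^*\notin K$.

A descent step for $f$ from $u_k\in K$ has direction $-RF'(u_k)$ and satisfies
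$$e^{F(u_{k+1})}\le f(u_{k+1})\le f(u_k)=e^{F(u_k)}.$$
If (1) holds for $f$, then $e^{F(u_{k+1})}\le e^{F(u_k)}(1-\sigma\alpha_k\|F'(u_k)\|)$, so (1) holds for $F$. By induction, Proposition 1 applies to the whole sequence. □

We finish with the two exact rules.

**Theorem 4.** *There is a strongly convex functional on $\ell_2$, satisfying Assumption 1, for which the minimization rule generates a sequence converging to a nonoptimal point.*

*Proof.* Let $(e_k)_{k\ge0}$ be the standard basis. For $k\ge1$ put
$$t_k=4^{-k-1},\qquad h_k=e_k-e_{k+1},\qquad g_k=e_0+h_k,\qquad u_k=\sum_{i\ge k}t_ig_i.$$
Direct computation gives $\langle h_j,u_j\rangle=\frac74t_j$ and $\langle h_k,u_j\rangle\le0$ for $k\ne j$. Moreover, $\frac12\|u_j\|^2\le t_j/6$ and $\frac12\|u_j-u_k\|^2\le\max(t_j,t_k)/6$.

Apply Lemma 5 with $\rho_k=t_k/2$ to the affine functions
$$\Delta_k(u)=\langle h_k,u\rangle+\tfrac12\|u-u_k\|^2-\tfrac12\|u\|^2,$$
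and let $f(u)=\langle e_0,u\rangle+\frac12\|u\|^2+\mathbb EG_o(u)$. This functional is strongly convex and satisfies Assumption 1.

At $u_j$, the quantity $\frac12\|u_j\|^2+\Delta_k(u_j)-o_k$ is at least $\frac34t_j$ for $k=j$, and at most $t_j/6$ otherwise. Hence $f'(u_j)=g_j$. Since $u_{j+1}=u_j-t_jg_j$ and $\langle g_{j+1},g_j\rangle=0$, the minimization rule started at $u_1$ generates $(u_j)$. Finally $u_j\to0$, and $f'(0)=e_0$ because $g_j\rightharpoonup e_0$. □

**Corollary 1.** *For separable $E$, the following are equivalent.*

1. *$E$ has Opial's property.*
2. *The long-step rule gives convergence to $u^*$ for every $f$ satisfying Assumption 1 and every $u_0$.*
3. *For every such $f$ and $u_0$, some descent sequence converges to $u^*$.*

*Proof.* Combine Theorems 1 and 2. □

**Remark 1.** Let $1<q<\infty$. Hilbert spaces and $\ell_q$ have Opial's property, while $L_q(0,1)$ does not for $q\ne2$ [11].

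Theorem 2 also applies to $W_0^{1,q}(U)$ with the norm $\|\nabla u\|_q$, for $q\ne2$ and a bounded domain $U$. Let $\varphi$ be periodic, with slope $2$ on one third of the period and slope $-1$ on the rest, and let $\chi\ge0$ be a nonzero test function. Then $y_n=\chi(x)\varphi(nx_1)/n$ is weakly null. However, $|\nabla y_n|^{q-2}\nabla y_n$ tends weakly to $\frac13(2^{q-1}-2)\chi^{q-1}e_1$, whose divergence is not zero. So $Jy_n$ is not weakly null.

## 6. Conclusions

For objectives satisfying Assumption 1 on a separable, uniformly convex and uniformly smooth space, Opial's property decides whether any line search can guarantee the convergence of steepest descent. Our results do not cover step-sizes that may increase the objective. We also do not know whether the functionals of Theorems 2 and 3 can always be chosen $p$-elliptic.

## 7. Appendix

*Proof of Lemma 1.* For fixed $z\ne0$ and $y$ in a bounded set, write
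$$\|y+tz\|^2=\|y\|^2+2t\langle Jy,z\rangle+\varrho(y,t).$$
Uniform convexity gives $\inf_y\varrho(y,1)>0$, and uniform smoothness gives $\varrho(y,t)=o(t)$ uniformly in $y$. The first fact shows that the statement about $J$ implies Opial's property. The second shows that the property fails if $y_n\rightharpoonup0$ and $\lim\langle Jy_n,z\rangle\ne0$.

Assume the statement about $J$. Let $h_n\rightharpoonup0$ and, along a subsequence, $y_n=J_*h_n\rightharpoonup z$. Then $\langle Jy_n-J(y_n-z),z\rangle\to0$, so $z=0$ by uniform monotonicity. The converse is symmetric. □

*Proof of Lemma 2.* Fix $\gamma\in E'$, $t\in[-2,2]^3$ and $\epsilon>0$. By Ramsey's theorem, every subsequence of $(h_i)$ has a further subsequence on which
$$|\langle h_i,J_*(\gamma+t_1h_{j_1}+t_2h_{j_2}+t_3h_{j_3})\rangle|\le\epsilon$$
either holds for all $i<j_1<j_2<j_3$ or fails for all of them. In the second case, after relabelling, a weak cluster point $y$ of $J_*(\gamma+t_1h_j+t_2h_{j+1}+t_3h_{j+2})$ satisfies $|\langle h_i,y\rangle|\ge\epsilon$ for all $i$. This contradicts weak nullity.

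Using a finite net and the uniform continuity of $J_*$, we can thus obtain the inequality simultaneously for all $t$ and for all $\gamma$ in a given compact set.

Now select the terms one at a time. At each selection, use the required tolerance $\varepsilon_n$ and the compact set formed by $\Gamma\cup\{0\}$ plus the combinations of the earlier terms with coefficients in $[-2,2]$. Keep the first term of the resulting subsequence and continue within the rest. □

*Proof of Lemma 5.* Since $\Delta_n(u)-o_n\to0$ and the index $0$ has value $0$, the maximum is attained. Almost surely the values at $u$ are distinct.

Fix a direction $y$. If the maximizing index is positive, it remains the maximizing index at $u+ty$ for small $|t|$, because the terms tend to $0$ uniformly on segments.

If it is $0$, then for each $N$ the terms $1,\dots,N$ stay negative for small $|t|$. Each remaining term is at most $l_n|t|$, where $l_n$ is the Lipschitz constant of $t\mapsto\Delta_n(u+ty)$ on $[-1,1]$. Since $l_n\to0$, we get $G_o(u+ty)=o(t)$. □
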